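# The query complexity of prediction by linear regression on amplitude-encoded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many state preparations are needed for the prediction task of Schuld, Sinayskiy and Petruccione when the circuits preparing the data can be controlled and inverted. The normalised real data matrix has at most $R$ singular values of size at least $1/\kappa$, on which the fit is based. Its other singular values are at most $1/(2\kappa)$ and form a tail of Frobenius norm at most $\eta$. For $R$ between $\log_2\log_2\kappa$ and $\mathrm{polylog}\,\kappa$, and additive error $\epsilon\le\kappa/(24R)$, we prove that the worst-case number of queries over all dimensions is

$$\tilde\Theta\left(\frac{\kappa^2}{\epsilon}+\frac{\eta\,\kappa^{5/2}}{\sqrt\epsilon}\right).$$

At fixed error, a quadratic dependency on $\kappa$ is therefore attainable for exactly low-rank data and impossible for a tail of constant weight. The lower bound needs only polynomial dimension. The upper bound counts queries and makes no statement about other gates.

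## I. Introduction

A regression model is usually fitted in order to predict the output for a new input. Schuld, Sinayskiy and Petruccione (SSP) [1] observed that this suits a quantum computer, since the answer is one number and the fitted parameters need never be read out. Their algorithm receives the whole data matrix $X$ as a single bipartite state. It does not assume sparsity, and it allows $X^TX$ to be only approximately of low rank. Using amplitude amplification, they estimate a runtime of roughly $\mathcal O(\kappa^2\epsilon^{-3}\log N)$ for condition number $\kappa$, accuracy $\epsilon$ and dimension $N$.

Most later improvements use other forms of access. If each row of $X$ and the vector of row norms can be prepared on demand [2], one obtains a block-encoding of $X$. A prediction with additive error $\epsilon$ then takes $\tilde{\mathcal O}(\kappa^2/\epsilon)$ queries [3, 4], whatever the tail of the spectrum, which matches the hybrid lower bound [5]. Optimal bounds are also known for linear systems with sparse access [6].

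The input of SSP instead yields a block-encoding of $X^TX$ [4, 7]. Known routes to its square root either lose a factor that grows with the dimension or process the squared singular values (see [8] for a recent treatment). Singular value transformation of $X^TX$ directly gives $\tilde{\mathcal O}(\kappa^4/\epsilon)$ queries. Variable-time methods [3] can save repetitions, but running a filter of degree $\kappa^2$ in each of $\kappa/\epsilon$ rounds of amplitude estimation still costs $\kappa^3/\epsilon$. Tight bounds in this model are known for the Uhlmann transformation [9]. For prediction we know of no earlier upper bound below $\kappa^3/\epsilon$ that is independent of the dimension, and no lower bound above $\kappa^2/\epsilon$.

Here we close this gap for ranks between $\log\log\kappa$ and $\mathrm{polylog}\,\kappa$. For exactly low-rank data, the single state of SSP turns out to be as useful as access to every row, up to a polynomial in the rank and logarithms. A tail of small singular values makes the task harder, although it contributes nothing to the prediction. Its price grows only as $\epsilon^{-1/2}$, so that at high accuracy it disappears from the leading order.

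## II. Prediction from a low-rank approximation

Let $X=\sum_r\sigma_ru_rv_r^T\in\mathbb R^{M\times N}$ have Frobenius norm $\|X\|_F=1$. Let the targets $y\in\mathbb R^M$ and the new input $\tilde x\in\mathbb R^N$ be unit vectors. For any matrix $A$ we write $|\psi_A\rangle=\sum_{ij}A_{ij}|i\rangle|j\rangle$, without normalising, and similarly for vectors.

The algorithm is given unitaries that map $|0\rangle$ to $|\psi_X\rangle$, $|\psi_y\rangle$ and $|\psi_{\tilde x}\rangle$, and it has to work for every choice of such unitaries. A *query* is a possibly controlled call to one of them or to its inverse. These are the resources behind the amplitude amplification and the conditional state preparation in [1].

We assume that each singular value is either *large*, $\sigma_r\ge1/\kappa$, or *small*, $\sigma_r\le1/(2\kappa)$. At most $R$ are large, and the squares of the small ones sum to at most $\eta^2$, where $0\le\eta\le1$. The prediction is

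$$\tilde y=\sum_{r\ \mathrm{large}}\sigma_r^{-1}\,\tilde x^Tv_r\,u_r^Ty. \tag{1}$$

For $\eta=0$ this is the least squares prediction $\tilde x^TX^+y$. If $1/\kappa$ is the smallest large singular value, the condition number of the retained part lies between $\kappa\sqrt{(1-\eta^2)/R}$ and $\kappa$.

Let $Q(R,\kappa,\eta,\epsilon)$ be the number of queries needed to output $\tilde y$ to within $\epsilon$ with probability $2/3$, in the worst case over $M$ and $N$. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\log(\kappa+\kappa/\epsilon)$.

**Theorem 1.** *For $R\ge1$, $\kappa\ge2$ and $0<\epsilon\le\kappa$,*

$$Q=\tilde{\mathcal O}\left(R^3\Big(\frac{\kappa^2}{\epsilon}+\frac{\eta\,\kappa^{5/2}}{\sqrt\epsilon}\Big)\right)\qquad\text{and}\qquad Q=\tilde{\mathcal O}\left(\frac{\kappa^2}{\epsilon}+\frac{\kappa^{5/2}}{\sqrt\epsilon}\right).$$

**Theorem 2.** *For $R\ge4$, $\kappa\ge12R^{3/2}$ and $0<\epsilon\le\kappa/(24R)$,*

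$$Q=\Omega\left(\frac{\kappa^2}{\epsilon}+\frac{\eta\,\kappa^{5/2-2^{2-R}}}{R^{5/2}\sqrt\epsilon}\right).$$

*This already holds for $M$ and $N$ polynomial in $\kappa+1/\epsilon$.*

For $R\ge\log_2\log_2\kappa$ we have $\kappa^{2^{2-R}}\le16$, which gives the formula in the abstract. Since $Q$ is nondecreasing in $R$, the second bound of Theorem 1 extends that formula to all larger ranks when $\eta$ is a positive constant. Already at $R=4$, constant $\eta$ and $\epsilon$ force $\Omega(\kappa^{9/4})$ queries.

## III. The prediction algorithm

We first flatten the large singular values, so that they no longer dominate the norm of the state (Step A). The prediction is then written as a short sum of resolvent entries (Step B), each of which is read from a phase (Step C). We may assume $R\le\kappa^2$. We say that a unitary *prepares $A/K$* if it maps $|0\rangle$ to $|0\rangle|\psi_A\rangle/K+|1\rangle|\cdots\rangle$, where the first qubit is a flag.

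### A. Flattening the large singular values

Put $\Delta=\eta+1/\kappa$ and $S=\sum_r\arctan(\sigma_r/\Delta)\,u_rv_r^T$.

**Lemma 1.** *For $0<\xi\le1/(2\kappa)$ there is a known $L\ge2$, with $L\le R\,\mathrm{polylog}(1/\xi)$, such that a unitary preparing $S/L$ can be implemented to error $\mathcal O(\xi)$ with $(R/\Delta)\,\mathrm{polylog}(1/\xi)$ queries.*

*Proof.* Take fermionic modes $f_i$ for the rows and $g_j$ for the columns, with vacuum $|\Omega\rangle$. We work in the subspace with the same number $\hat n$ of fermions of each kind. Define

$$P=\sum_{ij}X_{ij}f_i^\dagger g_j^\dagger,\qquad V(t)=e^{t(P-P^\dagger)}.$$

This is a Bogoliubov transformation. In the singular bases $P=\sum_r\sigma_rP_r$, where $P_r$ creates the pair $(u_r,v_r)$, and $V(t)$ rotates each pair independently by the angle $\sigma_rt$. Hence

$$V(-t)\,\hat n\,V(t)|\Omega\rangle=\sum_r\Big(\sin^2(\sigma_rt)+\tfrac12\sin(2\sigma_rt)P_r\Big)|\Omega\rangle. \tag{2}$$

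The one-pair component is the amplitude encoding of $\frac12\sum_r\sin(2\sigma_rt)u_rv_r^T$. We combine these components through

$$\arctan(\sigma/\Delta)=\int_0^\infty e^{-2\Delta t}\sin(2\sigma t)\,\frac{dt}{t}. \tag{3}$$

Restrict the integral to the interval from $t_0=\xi/10$ to $t_1=\Delta^{-1}\ln(10/(\xi\Delta))$. Since $\sum_r\sin^2(2\sigma_rt)\le4t^2$, this changes $S$ by at most $\xi$ in Frobenius norm.

Next we show that few pairs are ever present. Let $0\le s\le t\le t_1$ and $|\zeta|\le1$. The vector $V(-s)e^{\zeta\hat n}V(t)|\Omega\rangle$ has the form $\prod_r(a_r+b_rP_r)|\Omega\rangle$, with

$$|a_r|\le1+e\min(1,\sigma_r^2t^2),\qquad |b_r|\le(1+e)\min(1,\sigma_rt).$$

Moreover $\sum_r\min(1,\sigma_r^2t^2)\le R':=R+\eta^2t_1^2$. After multiplication by $2^{\hat n}$, the vector therefore has norm $e^{\mathcal O(R')}$. Cauchy's formula for the derivative at $\zeta=0$ gives the same bound with $\hat n$ in place of $e^{\zeta\hat n}$. Every intermediate vector in (2) thus has norm at most $2^{-J}e^{\mathcal O(R')}$ on the subspace $\hat n>J$.

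The known operator $B=\sum_{ij}f_i^\dagger g_j^\dagger\otimes\langle i|\langle j|$ satisfies

$$BB^\dagger=\hat n^2,\qquad P=B\,(1\otimes|\psi_X\rangle).$$

So $P$ has norm at most $j$ as a map into the sector of $j$ pairs. By Duhamel's formula, restricting $P$ and $\hat n$ to $\hat n\le J$ changes (2) by $\mathcal O\big((1+t_1)J^22^{-J}\big)e^{\mathcal O(R')}$. This is below $\xi^2$ for some $J=\mathcal O(R'+\log(1/\xi))$.

The same two identities show that one query block-encodes the restriction of $P/J$, because the restriction of $B/J$ is a known contraction. Given a block-encoding of $H/J$, evolution under $H$ for time $t$ can be simulated to error $\xi^2$ with $\mathcal O(Jt+\log(1/\xi))$ calls [4, 7]. We can therefore prepare the vector (2), divided by $J$, with $\mathcal O(Jt_1+\log(1/\xi))$ queries. The same number suffices for a superposition of times, since the factor $t/t_1$ can be included in the block-encoding.

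A linear combination of unitaries [10] now implements a fine Riemann sum for (3), with total weight at most $2\ln(t_1/t_0)$. Choose $L=4J\ln(t_1/t_0)$. The flagged output then has norm at most $1/2$ and is within $\mathcal O(\xi)$ of $|\psi_S\rangle/L$. A rotation by an angle $\mathcal O(\xi)$ makes it exact, so the circuit is $\mathcal O(\xi)$-close to a unitary preparing $S/L$. Finally, $\eta\le\Delta$ gives $R'\le R+\mathrm{polylog}(1/\xi)$. ∎

### B. Reducing the prediction to resolvents

The singular values of $S$ are $\zeta_r=\arctan(\sigma_r/\Delta)<\pi/2$, and $1/\sigma_r=\cot(\zeta_r)/\Delta$. Put $\lambda_0=0.4/(\kappa\Delta)^2$, and note that $\kappa\Delta\ge1$. From $\pi u/4\le\arctan u\le u$ on $[0,1]$ we get $\zeta_r^2\le\frac23\lambda_0$ for small $\sigma_r$, and $\zeta_r^2\ge\frac32\lambda_0$ for large $\sigma_r$.

For even $p$, we multiply the function we need by two Butterworth filters,

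$$\varphi(\lambda)=\frac{\cot\sqrt\lambda}{\sqrt\lambda}\cdot\frac{\lambda^p}{\lambda^p+\lambda_0^p}\cdot\frac{4^p}{\lambda^p+4^p}.$$

Up to an error $\mathcal O(\kappa\Delta(2/3)^p)$, the number $\zeta_r\varphi(\zeta_r^2)$ equals $\cot\zeta_r$ for large $\sigma_r$ and zero for small $\sigma_r$.

The function $\sqrt\lambda\cot\sqrt\lambda$ is analytic and bounded on the disc $|\lambda|\le8<\pi^2$. The only poles of $\varphi$ there are the $2p$ solutions $z_k$ of $z^p=-\lambda_0^p$ and $z^p=-4^p$, and their residues are $c_k=\mathcal O(1/p)$. On the boundary of the disc, $\varphi=\mathcal O(2^{-p})$. The residue theorem gives $\varphi(\lambda)=\sum_kc_k/(\lambda-z_k)+\mathcal O(2^{-p})$ on $[0,\pi^2/4]$. Consequently

$$\tilde y=\frac1\Delta\sum_{k=1}^{2p}c_k\,\tilde x^T(S^TS-z_k)^{-1}S^Ty+\mathcal O\big(\kappa(2/3)^p\big). \tag{4}$$

Each pole satisfies $|\mathrm{Im}\,z_k|\ge|z_k|\sin(\pi/p)\ge|z_k|/p$.

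### C. Writing a resolvent entry into a phase

**Lemma 2.** *Suppose a query prepares $A/K$, where $A$ is real and $K\ge1$. Let $|z|=1$, $|\mathrm{Im}\,z|\ge1/p$ and $\epsilon_0\le1$. Then $\theta=\tilde x^T(A^TA-z)^{-1}A^Ty$ can be estimated to error $\epsilon_0$ with $p^3(K/\epsilon_0+K^2/\sqrt{\epsilon_0})$ queries, up to factors logarithmic in $p/\epsilon_0$ and in the inverse failure probability.*

*Proof.* We use the adversary bound for general unitary oracles. Let $O$ be the direct sum of the three oracles and their inverses, ranging for now over a finite set. Primes refer to a second member of this set. A function of two inputs has *cost* at most $C$ if it can be written as

$$\langle\alpha,((O-O')\otimes1)\,\beta'\rangle,\qquad \max\|\alpha\|\cdot\max\|\beta\|\le C,$$

where $\alpha$ depends only on the first input and $\beta'$ only on the second. Belovs [11, Theorem 11], extending [12], shows the following. If $1-\langle\phi|\phi'\rangle$ has cost $C$, then the unit vector $|\phi\rangle$ can be generated to any constant accuracy with $\mathcal O(1+C)$ queries.

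Cost is a norm, and multiplication by an overlap of unit vectors, one for each input, does not increase it [11]. We also use the following rule. If $\psi$ is one of $A/K$, $y$ and $\tilde x$, then

$$\sum_{\mu,\nu}\alpha_{\mu\nu}\,(\psi-\psi')_\mu\,\beta'_\nu\quad\text{has cost at most}\quad\max\|\alpha\|\cdot\max\|\beta\|, \tag{5}$$

with Euclidean norms. This holds because $\psi-\psi'$ is part of a column of $O-O'$. The data are real and $O$ includes the inverses, so $\psi-\psi'$ is also part of a row. Hence (5) also holds with the two inputs exchanged.

Put $\rho=A^TA$, $b_1=\tilde x$, $b_2=A^Ty$ and $w_a=(\rho-z)^{-1}b_a$. Since $|\lambda-z|\ge(1+\lambda)/(3p)$ for $\lambda\ge0$, both $\|w_a\|$ and $\|Aw_a\|$ are at most $3p$. Substituting $\rho w_a=b_a+zw_a$, and using $b_a^T\mathrm{Im}\,w_a=\mathrm{Im}z\,\|w_a\|^2$, one finds

$$\theta-\theta'=(b_1-b_1')^Tw_2'+w_1^T(b_2-b_2')-w_1^T(\rho-\rho')w_2',$$

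$$\mathrm{Im}z\;\|w_a-w_a'\|^2=\mathrm{Im}\big[\bar w_a^T(\rho-\rho')w_a'+(b_a-b_a')^T(w_a-w_a')\big].$$

Let $\vartheta$ be the real or the imaginary part of $\theta$. Let $\omega$ be the real vector whose four blocks are the real and imaginary parts of $w_1$ and $w_2$. For $j=0,1$ define

$$\Phi_j=ij\,(\vartheta'-\vartheta)-\tfrac12\|\omega-\omega'\|^2.$$

By the two identities, $\Phi_j$ is a sum of $\mathcal O(1)$ terms, with coefficients $\mathcal O(p)$, of the forms

$$(b_a-b_a')^Tu',\qquad(b_a-b_a')^Tu,\qquad u^T(\rho-\rho')v',$$

where $u$ and $v$ are blocks of $\omega$.

The first two forms have cost $\mathcal O(pK)$. For $a=1$ this is (5). For $a=2$ apply (5), with $\|A\|_F\le K$, to

$$(b_2-b_2')^Tu'=y'^T(A-A')u'+(y-y')^TAu'.$$

The third form equals $(Av')^T(A-A')u+(A'u)^T(A-A')v'$. By symmetry it suffices to treat the first summand, which we split as

$$(Av)^T(A-A')u+\big(A(v'-v)\big)^T(A-A')u. \tag{6}$$

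The first term of (6) has cost $\mathcal O(p^2K)$. We bound the second after multiplying it by $g_s=e^{-s\|\omega-\omega'\|^2/2}$. This factor is the overlap $\langle\chi,\chi'\rangle$ of Gaussian wave packets centred at $\omega$ and $\omega'$. Differentiation with respect to the centre gives

$$\langle\partial_k\chi,\chi'\rangle=s(\omega'-\omega)_k\,g_s,\qquad\langle\partial_k\chi,\partial_l\chi\rangle=s\,\delta_{kl}.$$

With $k$ running over the block $v$, the product of $g_s$ and the second term of (6) is

$$\sum_{i,l}(A-A')_{il}\,\Big\langle\frac{u_l}{s}\sum_kA_{ik}\,\partial_k\chi,\ \chi'\Big\rangle.$$

By (5), its cost is at most $K\|u\|\|A\|_F/\sqrt s=\mathcal O(pK^2/\sqrt s)$.

The function $e^{s\Phi_j}$ is $g_s$ times two phases, one for each input. Hence $\Phi_je^{s\Phi_j}$ has cost $\mathcal O(p^3(K+K^2/\sqrt s))$. Integration over $0\le s\le m$ shows that $1-e^{m\Phi_j}$ has cost $\mathcal O(p^3(mK+\sqrt m\,K^2))$. The same bound then holds for

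$$1-e^{im(\vartheta'-\vartheta)}=(1-e^{m\Phi_1})-e^{im(\vartheta'-\vartheta)}(1-e^{m\Phi_0}).$$

This many queries therefore generate $(|0\rangle+e^{im\vartheta}|1\rangle)/\sqrt2$ to constant accuracy. The count does not depend on the finite set. Choosing a sufficiently fine net in the compact set of all admissible oracles extends the statement to all of them.

Finally, $|\vartheta|\le3p$. Kitaev's phase estimation [13], with $m$ doubling from $1/(4p)$ to $\mathcal O(1/\epsilon_0)$ and logarithmically many repetitions of each step, determines $\vartheta$ to error $\epsilon_0/2$. ∎

### D. Counting the queries

Choose $p=\mathcal O(\log(2\kappa/\epsilon))$ so that the error in (4) is at most $\epsilon/2$. The $k$th resolvent entry in (4) equals $|z_k|^{-1/2}\theta$, where $\theta$ is as in Lemma 2 with

$$A=S/\sqrt{|z_k|},\qquad z=z_k/|z_k|,\qquad K=L/\sqrt{|z_k|}=\mathcal O(L\kappa\Delta).$$

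Since $\sum_k|c_k|=\mathcal O(1)$, accuracy $\epsilon_0=\Theta(\epsilon/\kappa)$ suffices. We answer each query to $S$ by Lemma 1. Taking $\xi$ to be a small inverse polynomial in $\kappa+\kappa/\epsilon$ makes the accumulated error negligible. The total number of queries is

$$\tilde{\mathcal O}\left(\frac R\Delta\Big(R\kappa\Delta\,\frac\kappa\epsilon+(R\kappa\Delta)^2\sqrt{\frac\kappa\epsilon}\Big)\right)=\tilde{\mathcal O}\left(\frac{R^2\kappa^2}{\epsilon}+\frac{R^3\Delta\,\kappa^{5/2}}{\sqrt\epsilon}\right).$$

Because $\Delta=\eta+1/\kappa$ and $\epsilon\le\kappa$, this is the first bound of Theorem 1.

For the second bound we omit Step A and apply Lemma 2 to multiples of $X$. Put $\lambda_0=0.4/\kappa^2$ and replace $\varphi$ by

$$\frac{\lambda^{p-1}}{\lambda^p+\lambda_0^p}=\frac1p\sum_{z^p=-\lambda_0^p}\frac1{\lambda-z}.$$

Then $K=\mathcal O(\kappa)$ and $\epsilon_0=\Theta(\epsilon/\kappa)$, which completes the proof of Theorem 1.

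## IV. Lower bound analysis

The first term of Theorem 2 is the usual hybrid bound [5]. Take $X=\mathrm{diag}(\sqrt{1-\sigma^2},\sigma)$ and $\tilde x=y=(0,1)^T$, with $1/\sigma$ equal to $\kappa$ or $\kappa-3\epsilon$. The predictions differ by $3\epsilon$, while the oracles can be chosen within $\mathcal O(\epsilon/\kappa^2)$ of each other.

This term dominates if $\eta<1/\kappa$, so assume $\eta\ge1/\kappa$. We connect $y$ to $\tilde x$ by a path of random vectors, in the spirit of the chain constructions in convex optimisation [14], and add a random tail. We then treat the random input as a quantum system and count its excitations, an idea borrowed from Zhandry's compressed oracles [15].

Consider a successful algorithm with $q$ queries in dimension $M=N=D+3$. Below, $o(1)$ denotes a quantity bounded by a fixed polynomial in $q$, $\kappa$ and $1/\epsilon$, times a fixed negative power of $D$. We may assume that $q\le\kappa^{5/2}/\sqrt\epsilon$. A value of $D$ polynomial in $\kappa+1/\epsilon$ then makes all such terms negligible. The letter $C$ denotes absolute constants.

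### A. Constructing the data

Put

$$n=R-1,\qquad\delta=4n/\kappa\le1/6,\qquad h=\eta/2,\qquad s=6\epsilon\delta\le1.$$

On each side we label three special coordinates by $0$, $\circ$ and $*$, and call the other $D$ coordinates ordinary.

Take a path with vertices $0,\dots,2n-1$. Vertex $k$ carries a vector $a_k$, which lies in $\mathbb R^M$ for even $k$ and in $\mathbb R^N$ for odd $k$. The ends $a_0=y$ and $a_{2n-1}=\tilde x$ are the basis vectors labelled $\circ$. The other vertices are *hidden*. Their vectors have independent Gaussian entries of mean zero and variance $1/D$ on the ordinary coordinates.

Edge $e$ joins $e-1$ to $e$, and $E_e$ is the $M\times N$ outer product of its two vectors. Each edge has weight $w_e=\delta$, except for the middle one, whose weight is $w_n=w\in[\delta,2\delta]$. Let $G$ have independent Gaussian entries of mean zero and variance $1/D^2$ on the ordinary coordinates. Define

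$$Y=\beta\,|*\rangle\langle*|+hG+\sum_{e=1}^{2n-1}w_eE_e,\qquad X=Y/\|Y\|_F,$$

where $\beta^2=1-h^2-(2n-1)\delta^2\ge1/2$.

With probability $1-o(1)$, the path vectors on each side are orthonormal up to $o(1)$, the operator norm of $G$ is $o(1)$, and $\|G\|_F=1+o(1)$. For orthonormal vectors the path is an $n\times n$ bidiagonal matrix. The nonzero entries of its inverse are alternating products of weights, of modulus at most $2/\delta$. Its singular values are therefore at least $\delta/(2n)=2/\kappa$. The entry of the inverse between the two ends is

$$\pm\frac{w_2w_4\cdots w_{2n-2}}{w_1w_3\cdots w_{2n-1}}=\pm\frac1\delta\Big(\frac w\delta\Big)^{\pm1}.$$

We compare $w=\delta$ with $w=(1+s)\delta$. The two values of this entry differ by at least $s/(2\delta)=3\epsilon$. In both cases $\big|\|Y\|_F-1\big|\le\frac32s\delta^2+o(1)$, and normalisation reduces the difference by at most $3s\delta+o(1)\le\epsilon/2+o(1)$. Standard perturbation bounds for singular values and subspaces now show that, with probability $1-o(1)$, the matrix $X$ satisfies the promise of Section II and its prediction is within $o(1)$ of the value for orthonormal vectors and no tail. Thresholding the output therefore distinguishes the two cases with advantage $1/3-o(1)$.

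The oracles for $y$ and $\tilde x$ are fixed. For $X$ we choose $e^{\pi H_X/2}$, where

$$H_X=|\psi_X\rangle\langle0|-|0\rangle\langle\psi_X|$$

and $|0\rangle$ is the basis state with both indices $0$. Conjugation by $1-2|0\rangle\langle0|$ reverses the sign of $H_X$, and $H_X$ vanishes on $|0\rangle|*\rangle$. Inverse and controlled queries thus reduce to plain ones.

We replace $H_X$ by $H:=H_Y$, which changes the averaged acceptance probability by $\mathcal O(qs\delta^2)+o(1)$. With measurements deferred, the algorithm $\mathcal A$ now alternates fixed unitaries with the evolution $\dot F=HF$. Let $\Pi$ be its accepting projector. The circuit $\mathcal U=\mathcal A^\dagger(1-2\Pi)\mathcal A$ has the same form, with total evolution time $\pi q$. Its averaged return amplitude $\mathcal M(w)=\mathbb E\,\langle\mathrm{in}|\mathcal U|\mathrm{in}\rangle$ satisfies

$$\big|\mathcal M((1+s)\delta)-\mathcal M(\delta)\big|\ge\tfrac23-Cqs\delta^2-o(1). \tag{7}$$

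### B. Counting excitations

Put

$$\tau_0=\pi q\delta^2/h,\qquad\tau=\max(1,\tau_0),\qquad T=\tau h/\delta^2\ge\pi q.$$

Call a state *reachable* if some circuit of the above form produces it from a fixed initial state in time at most $T$, for some $w\in[\delta,2\delta]$. We regard it as a function of the Gaussian variables, that is, as a unit vector in Gaussian $L^2$ tensored with the workspace. It is smooth with polynomially bounded derivatives, so all expectations below exist.

Introduce the Hermite ladder operators through

$$\sqrt D\,a_{ki}=b_{ki}+b_{ki}^\dagger,\qquad D\,G_{ij}=d_{ij}+d_{ij}^\dagger.$$

They obey the canonical commutation relations and commute with the fixed unitaries. Constant functions are vacuum states. Write $b_k=\sum_i|i\rangle b_{ki}$, and define the number operators $m_k=b_k^\dagger b_k$ and $m_G=\sum_{ij}d_{ij}^\dagger d_{ij}$. Let $\mathcal N$ be the sum of all of them.

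The creation parts of the data are

$$a_k^+=D^{-1/2}\sum_i|i\rangle b_{ki}^\dagger,\qquad G^+=D^{-1}\sum_{ij}|i\rangle|j\rangle d_{ij}^\dagger,$$

with $a_k^+=a_k$ at the two ends. Substituting them into $|\psi_{E_e}\rangle$ and $|\psi_Y\rangle$ defines $E_e^+$ and $Y^+$. We also need

$$\Theta_1=D^{-1/2}\sum_{ij}|i\rangle\langle j|\,d_{ij}^\dagger,\qquad\Theta_2=D^{-1/2}\sum_{ij}|j\rangle\langle i|\,d_{ij}^\dagger.$$

Call an operator *tame* if it changes $\mathcal N$ by $\mathcal O(1)$ and its norm on the subspace $\mathcal N=\nu$ is bounded by a fixed polynomial in $\nu$ and $\kappa$, independently of $D$. Sums, products and adjoints of tame operators are tame. Write $B\simeq B'$ if $\sqrt D(B-B')$ is tame. We use three facts.

1. The annihilation parts of $a_k$ and $G$ have norm at most $\sqrt{\nu/D}$ on $\mathcal N=\nu$. Hence $H\simeq Y^+\langle0|-|0\rangle Y^{+\dagger}$.

2. Each of $a_k^+$, $G^+$, $\Theta_1$ and $\Theta_2$ satisfies $B^\dagger B\simeq1$. For the first two, $B^\dagger B$ equals $1+m_k/D$ and $1+m_G/D^2$. For the last two, $B^\dagger B-1$ is $1/D$ times a sum of $m_G$ transpositions of indices.

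3. If $B\simeq B'$, their matrix elements between reachable states differ by $o(1)$. To see this, note that $H$ changes $\mathcal N$ by at most two and has norm $\mathcal O(R(1+\nu/D))$ on $\mathcal N=\nu$. The moments $f_j=\langle(1+\mathcal N)^j\rangle$ thus obey $\dot f_j\le C_jR\,(f_{j-1}+f_j/D)$. For each fixed $j$ and $D\ge RT$, induction gives $f_j=\mathcal O((1+RT)^j)$.

For a reachable $F$, let $F^0=\langle0|F$ be the component whose query register is in state $|0\rangle$. If $\Psi$ is tame, Hermitian and acts only on the Gaussian variables, facts 1 and 3 give

$$\frac d{dt}\langle F,\Psi F\rangle=2\,\mathrm{Re}\,\langle F,[\Psi,Y^+]F^0\rangle+o(1). \tag{8}$$

When $\Psi\ge0$, its expectation in $F^0$ is at most its expectation in $F$.

Let $\mu_k$ be the supremum of $\langle m_k\rangle$ over reachable states. We have $[m_G,Y^+]=hG^+$ and $[m_k,Y^+]=\sum_{e\ni k}w_eE_e^+$. The weights at a vertex sum to at most $3\delta$, so (8) and fact 2 give

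$$\langle m_G\rangle\le2Th+o(1),\qquad\mu_k\le6T\delta+o(1). \tag{9}$$

### C. Bounding the occupation along the path

We now show that $\mu_k$ is far smaller than (9) suggests in the middle of the path. For a hidden odd vertex $l$ define

$$\Gamma_l=\sum_{ij}|i\rangle\,b_{lj}^\dagger d_{ij},\qquad\Xi_l=\sum_{i,j,j'}d_{ij}^\dagger b_{lj'}^\dagger b_{lj}d_{ij'},$$

so that $\Gamma_l^\dagger\Gamma_l=m_G+\Xi_l$. For an even vertex, exchange the roles of rows and columns. The operator $\Xi_l$ is a sum of $m_Gm_l$ transpositions, so both operators are tame. Direct computation gives

$$[\Xi_l,G^+]=(\Theta_1\otimes a_l^+)\,b_l,\qquad[\Xi_l,a_l^+]=\Theta_2\Gamma_l.$$

Let $\gamma_l$ be the supremum of $\|\Gamma_lF\|$ over reachable states. By (8), (9) and fact 2,

$$\gamma_l^2\le2Th(1+\sqrt{\mu_l})+6T\delta\gamma_l+o(1).$$

Solving for $\gamma_l$ and using $\tau\ge1$ yields

$$(\delta\gamma_l/h)^2\le C\big(\tau^2+\tau\sqrt{\mu_l}\big). \tag{10}$$

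Next let $e$ be an edge with two hidden ends, $k$ even and $l$ odd. The tame operator

$$\Lambda=h^{-1}\sum_{ij}b_{ki}^\dagger b_{lj}^\dagger d_{ij}=h^{-1}b_k^\dagger\Gamma_l=h^{-1}b_l^\dagger\Gamma_k \tag{11}$$

turns an excitation of the tail into one excitation at each end of the edge. Its commutators with $Y^+$ are

$$[\Lambda,Y^+]=E_e^+,$$

$$h\,[\Lambda^\dagger,Y^+]=w_eG^++\sum_{l'=k\pm1}w_{kl'}(\Theta_1\otimes a_{l'}^+)\,b_l+\sum_{k'=l\pm1}w_{k'l}(a_{k'}^+\otimes\Theta_2)\,b_k,$$

where $w_{kl}$ is the weight of the edge between $k$ and $l$. The three terms arise from contracting both annihilators in $\Lambda^\dagger$, only $b_{ki}$, and only $b_{lj}$. By fact 2, every reachable $F$ satisfies

$$\|[\Lambda^\dagger,Y^+]F^0\|\le\varrho_e+o(1),\qquad\varrho_e:=\frac{3\delta}h\big(1+\sqrt{\mu_k}+\sqrt{\mu_l}\big).$$

By fact 1, $[\Lambda,H]\simeq E_e^+\langle0|+|0\rangle[\Lambda^\dagger,Y^+]^\dagger$. Let $F_t$ and $F_t'$ be two trajectories of reachable states that evolve under the same circuit for $0\le t\le t_*$. Integrating the derivative of $\langle F_t',\Lambda F_t\rangle$ gives

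$$\left|\int_0^{t_*}\langle F_t',E_e^+F_t^0\rangle\,dt\right|\le\Big|\langle F_{t_*}',\Lambda F_{t_*}\rangle-\langle F_0',\Lambda F_0\rangle\Big|+t_*\varrho_e+o(1). \tag{12}$$

Now let $k$ be a vertex of either parity whose neighbours are both hidden, and put $\bar\mu=\max(\mu_{k-1},\mu_{k+1})$. Apply (8) to $m_k$, and bound the contribution of each adjacent edge by (12) with $F'=F$. The initial boundary term vanishes. By (11), the final one is at most $\sqrt{\mu_k}\,\gamma_l/h$, where $l$ is the other end of the edge. Using (10) and $T\delta^2/h=\tau$, we obtain

$$\mu_k\le C\sqrt{\mu_k}\,\big(\tau^2+\tau\sqrt{\bar\mu}\big)^{1/2}+C\tau\big(1+\sqrt{\mu_k}+\sqrt{\bar\mu}\big).$$

Therefore

$$\mu_k\le C\big(\tau^2+\tau\sqrt{\bar\mu}\big). \tag{13}$$

Let $x_j$ be the maximum of $1+\mu_k/\tau^2$ over $j\le k\le2n-1-j$. By (9), $x_1\le1+6h/\delta+o(1)\le\kappa$. By (13), $x_{j+1}\le C\sqrt{x_j}$, and hence $x_j\le C^2\kappa^{2^{1-j}}$. The case $j=n-1$ covers both ends of the middle edge. Since $n=R-1$, it gives

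$$\varrho_n\le C\,\frac\delta h\,\tau\,\kappa^{2^{2-R}}. \tag{14}$$

### D. Varying the middle edge

Let $F_t$ be the state of the circuit $\mathcal U$ at time $t$. Let $F_t'$ be obtained by running $\mathcal U$ backwards from $|\mathrm{in}\rangle$ at the final time $\pi q$. Both are reachable. By Duhamel's formula and facts 1 and 3,

$$\frac{d\mathcal M}{dw}=\int_0^{\pi q}\Big(\langle F_t',E_n^+F_t^0\rangle-\overline{\langle F_t,E_n^+F_t'^{\,0}\rangle}\Big)dt+o(1).$$

We apply (12) to both terms. At each end of the time interval one of the two states is a vacuum, and both $\Lambda$ and $\Lambda^\dagger$ annihilate a vacuum. All boundary terms therefore vanish, and $|d\mathcal M/dw|\le2\pi q\varrho_n+o(1)$.

Integrate over the interval of length $s\delta$ and compare with (7). Using (14) and $qs\delta^2\le s\tau_0$, we find

$$s\,\tau_0\max(1,\tau_0)\,\kappa^{2^{2-R}}=\Omega(1).$$

Since $s\le1$, this implies $\tau_0=\Omega(s^{-1/2}\kappa^{-2^{2-R}})$ whether or not $\tau_0\ge1$. Substituting $s=6\epsilon\delta$ and $\delta=4n/\kappa$ gives

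$$q=\frac{h\tau_0}{\pi\delta^2}=\Omega\left(\frac{\eta\,\kappa^{5/2-2^{2-R}}}{R^{5/2}\sqrt\epsilon}\right),$$

which completes the proof of Theorem 2.

## V. Conclusion

For a gapped spectrum and ranks between $\log\log\kappa$ and $\mathrm{polylog}\,\kappa$, the query complexity of prediction from amplitude-encoded data is $\kappa^2/\epsilon+\eta\kappa^{5/2}/\sqrt\epsilon$ up to logarithms. This quantifies how good the low-rank approximation in [1] has to be. At fixed additive error, a quadratic dependency on $\kappa$ is possible precisely when the tail has norm $\tilde{\mathcal O}(\kappa^{-1/2})$. For a tail of constant weight the optimal exponent is $5/2$, and a polylogarithmic factor in the dimension cannot compensate for the difference.

Several questions remain open. Our bounds do not determine the polynomial dependency on $R$ when $\eta$ is small. The algorithm of Step C comes from the adversary bound, and we have not bounded its gate complexity. Finally, Theorem 2 also applies to algorithms that only consume copies of the states, but we do not claim that it is tight for them.
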